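# On Forecasting Below the Hankel Rank: Tensor Filters for the Spatio-Temporal Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatio-temporal factor model of Agarwal, Alomar and Shah, $N$ time series are linear combinations of $R$ latent factors, each with Hankel rank of order $G$. The panel can have Hankel rank of order $RG$, and multivariate singular spectrum analysis (mSSA) needs a history $T$ longer than this rank. We show that a much shorter history is enough. For balanced factors made of $G$ sinusoids each, a polynomial-time algorithm forecasts with vanishing error from noisy and incomplete data once $T$ exceeds
$$R+G+(RG)^{2/3}$$
by a polylogarithmic factor. The frequencies and amplitudes are arbitrary, and the factors need not be identifiable. The only genericity assumption concerns one phase per frequency, and it excludes a set of measure $T^{-10}$. With no phases excluded, a history of order $R+G\sqrt R$ suffices. We prove that low-degree polynomial forecasters cannot improve the exponent $2/3$, even from noiseless data. With unlimited computation, the threshold is $R+G$. The algorithm places the tensor structure on the forecasting filter, and it never estimates the factors.

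## 1. Introduction

Many panels of time series are wide and short. Their members share latent factors, but different factors follow different dynamics. A basic question is how much history such a panel needs before it can be forecast.

**Setup.** We follow [1]. The latent panel is $f(t)=UW(t)\in\mathbb R^N$, where $U\in\mathbb R^{N\times R}$ and each factor $W_r$ is a sum of at most $G$ sinusoids. Independently over $n$ and $t$, we observe $X_n(t)=f_n(t)+\eta_n(t)$ with probability $\rho$. Otherwise the entry is missing. Section 3 gives the precise assumptions.

**Goal.** At each time $t\in\mathcal T=\{T+1,\dots,2T\}$, we issue a forecast $\hat f(t)$ based on the observations before $t$. We want the smallest $T$ for which
$$\mathsf{Err}=\frac1{NT}\sum_{t\in\mathcal T}\mathbb E\|\hat f(t)-f(t)\|^2$$
is small.

Each observed series may contain $RG$ sinusoids. The analysis in [1] rests on the resulting rank bound for the stacked Page matrix, and its diagnostic test advises against mSSA when this rank approaches the window length. Our interest is in the regime $RG\gg T$. There the rank bound is vacuous, and an individual series can look like white noise.

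### 1.1. Tensor Filtering

Let $\tilde X(t)$ be $X(t)/\rho$ with missing entries set to zero. Put $y_t=\tilde X(t)/(\ell^{C_0}\sqrt N)$, where $\ell$ is the logarithmic parameter of Section 3 and $C_0$ is a large absolute constant. Let $Z_t\in\mathbb R^{T\times N}$ have rows $y_{t-1}^\top,\dots,y_{t-T}^\top$.

An oracle would isolate factor $r$ with a vector $v_r$, forecast it with a filter $c_r$, and mix it back with a vector $u_r$. Its forecast
$$\sum_{r=1}^R u_r\,(c_r^\top Z_tv_r)$$
is a vector autoregression whose coefficient tensor has CP-rank at most $R$. Our algorithm, *tensor filtering* (TF), chooses forecasts $p_t$ so that the residuals $e_t=y_t-p_t$ are nearly uncorrelated with all such predictors at once.

**Tests.** TF has one tuning parameter $h\ge1$. Set
$$\lambda=\frac{4T}R,\qquad \Theta=\lambda\sqrt{\lambda^2+hT},\qquad \mathrm{dil}(F)=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad H_t=\mathrm{dil}(Z_t).$$
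For $0\le j\le J=\lceil\log_2T\rceil$, let $\mathcal I_j$ partition $\mathcal T$ into consecutive blocks of length $2^j$, the last possibly shorter. Let $\mathbf 1_{j,t}\in\mathbb R^{\mathcal I_j}$ be the indicator of the block containing $t$. The tests are the following matrix-valued linear functions of $x\in\mathbb R^N$:
$$\mathcal F_t^{j}(x)=\frac1\lambda\,H_t\otimes x^\top\otimes\mathbf 1_{j,t}^\top,\qquad
\mathcal F_t^{*}(x)=\frac{H_t\otimes B_t(x)}{3\kappa\Theta},\qquad
B_t(x)=\sum_{T<s<t}\langle x,e_s\rangle H_s .$$
Let $\mathcal M_t(x)$ be the direct sum of the dilations of these $J+2$ matrices. Its dimension $n_0$ depends only on $N$ and $T$ and is polynomial in them. We set $\kappa=\log(n_0+2)$.

**Forecasting.** Start from $A_T=0$ and $w_T=1$, and let $\alpha=1/(4\sqrt T)$. At time $t\in\mathcal T$:

1. Approximately minimize the convex function
$$\phi_t(p)=\operatorname{tr}\exp\big(A_{t-1}-\mathcal M_t(p)\big)+\tfrac12\alpha w_{t-1}\|p\|^2$$
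over the unit ball. Precisely, find $p_t$ in the ball with $\langle\nabla\phi_t(p_t),p_t-y\rangle\le1/T$ for all $\|y\|\le1$.
2. Output $\hat f(t)=\ell^{C_0}\sqrt N\,p_t$.
3. After seeing $y_t$, set
$$A_t=A_{t-1}+\mathcal M_t(e_t)-\mathcal M_t(y_t)^2,\qquad w_t=w_{t-1}\big(1-\alpha\langle p_t,e_t\rangle\big).$$

The algorithm also monitors the normalization
$$\|y_t\|\le1,\qquad \sum_{s=1}^{t}y_sy_s^\top\preceq\lambda I. \tag{1}$$
If (1) ever fails, all later forecasts are zero.

### 1.2. Our Contributions

The table gives the history needed for vanishing error, up to logarithmic factors.

| Forecaster | History $T$ | Results |
|---|---|---|
| One filter for all series (mSSA, tSSA) | at least $RG$ | Proposition 4.6 |
| Polynomial time | $R+G+(RG)^{2/3}$ | Theorem 4.1; low-degree converse in Theorem 4.4 |
| Unlimited computation | $R+G$ | Theorem 4.3, Proposition 4.5 |

**Forecasting below the Hankel rank.** Our main result is Theorem 4.1. Take $R=G=T^{0.7}$ as an example. The panel can then have Hankel rank of order $T^{1.4}$, and mSSA can be asymptotically no better than forecasting zero. The error of TF still decays polynomially in $T$. We know of no earlier polynomial-time forecasting guarantee for this model when $RG\gg T$.

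**Statistical and computational limits.** The authors of [1] leave open lower bounds, the analysis of tensor-based forecasting, and the trade-off between statistics and computation. We address these questions in terms of history length. The last two rows of the table differ exactly when $\sqrt R\ll G\ll R^2$.

**An online guarantee for tensor filters.** The main tool, Proposition 4.2, holds for every sequence satisfying (1). Since it makes no attempt to recover the factors, it needs no frequency separation, no independence between factors, and no identifiability.

## 2. Related Work

**SSA and linear recurrences.** The guarantees in [1], and the later work [2, 22] in the same model, rely on a stacked Page or Hankel matrix of low rank. For a single series, Ostrovskii [18] and Cai, Chen, Shao and Wang [8] obtain error or sample bounds nearly linear in the number of frequencies. Applied to one series of our panel, these bounds scale with $RG$. Causal reproducing filters of small norm are constructed in [19]. Lemma C.1 is a variant built from the classical notch filter.

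**Source separation and dictionary learning.** Sources can be separated through lagged covariances [5] or Hankel tensors [12]. In the Fourier domain, recovering the factors resembles complete dictionary learning [23] or independent component analysis [3], whose guarantees assume random coefficients. Improper or approximate dictionary learning for arbitrary data is studied in [6, 14].

The closest antecedent of our exponent is due to Mao and Wein [17]. They show that one $G$-sparse vector planted in a random $R$-dimensional subspace of $\mathbb R^T$ has spectral and low-degree threshold $RG/T\approx\sqrt T$. Diakonikolas, Hopkins, Pensia and Tiegel [13] certify the absence of sparse vectors in a random subspace near the same threshold. In our problem the subspace and its sparse basis are adversarial up to one phase per frequency, and the target is a future observation.

**Tensor methods.** Low-rank coefficient tensors for vector autoregression appear in [28]. The test $\mathcal F^*$ is a sequential form of the Cauchy–Schwarz and re-flattening argument used for refuting random formulas [9] and for tensor completion [4]. Those works use independent random signs. Here the residuals are generated by the algorithm, and all $N$ coordinates arrive together.

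**Other relevant literature.** Choosing forecasts to pass prescribed tests is defensive forecasting [27]. Matrix exponential weights with a hint and a second-order correction appear in [24]. Our computational lower bound follows the cumulant method of Schramm and Wein [21]. It uses the Poisson isometry of [16] in place of Gaussian noise, together with the Weingarten expansion of Collins and Śniady [10].

## 3. Model

Fix a known parameter $\ell\ge2+\log(NT)$, to be thought of as polylogarithmic. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le\ell^Cb$. For matrices, $\|\cdot\|$ is the operator norm. Throughout, $R\le\min(N,T)$ and $1\le G\le T$.

**Temporal structure in data.** A bounded sequence on $\mathbb Z$ of finite Hankel rank is a finite sum of sinusoids. We take the factors in this form.

**Property 1.** There are a finite set $\Omega\subset[0,2\pi)$, vectors $x_\omega\in\mathbb C^R$, and phases $\zeta_\omega\in\mathbb C$ with $|\zeta_\omega|=1$, such that
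$$W(t)=\sum_{\omega\in\Omega}\operatorname{Re}\big(\zeta_\omega x_\omega e^{i\omega t}\big).$$
For each $r$, at most $G$ of the numbers $x_{\omega r}$ are nonzero, and $\sum_\omega|x_{\omega r}|^2\le\ell$.

Each factor thus has Hankel rank at most $2G$. Frequencies may be arbitrarily close, and they may be shared between factors in any pattern.

**Spatial structure in data.** Some balance is necessary. If every series equals $R^{-1/2}\sum_rW_r$, the panel is a single series with $RG$ frequencies.

**Property 2 (Balanced factors).** The $R$ singular values of $\sqrt{R/N}\,U$ lie in $[1/\ell,\ell]$. For $t\le2T$, all $|W_r(t)|$ and $|f_n(t)|$ are at most $\ell$. Moreover, $\sum_{t=1}^{2T}W(t)W(t)^\top\preceq\ell T\,I$.

**Property 3 (Observations).** The noise variables are independent, centered, and independent of the missingness pattern, with $\|\eta_n(t)\|_{\psi_2}\le\ell$. The probability $\rho\ge1/\ell$ is known.

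## 4. Main Results

Write
$$\delta=\frac{R^2G^2}{T^3}.$$

### 4.1. Finite-sample Analysis for Forecasting

**Theorem 4.1 (Forecasting below the Hankel rank).** *Let Properties 1–3 hold. TF uses a number of arithmetic operations and matrix exponentials that is polynomial in $N$ and $T$.*

*(a) There is a closed set $\mathcal Z$ of phase vectors, of uniform measure at most $T^{-10}$ and determined by $(\Omega,x,T,G,\ell)$, with the following property. If $\zeta\notin\mathcal Z$, then TF with $h=\max(1,\delta^{-1/5})$ satisfies*
$$\mathsf{Err}\lesssim\sqrt{\frac{R+G}T}+\Big(\frac{R^2G^2}{T^3}\Big)^{1/5}.$$

*(b) For every $\zeta$, TF with $h=\lambda$ satisfies*
$$\mathsf{Err}\lesssim\sqrt{\frac{R+G\sqrt R}T}.$$

**Remark.** The phase $\zeta_\omega$ is common to all factors, so their relative phases at a shared frequency remain arbitrary. Moving the time origin to $t_0$ multiplies $\zeta_\omega$ by $e^{i\omega t_0}$. If $\Omega\cup\{2\pi\}$ is rationally independent, Weyl's theorem shows that the origins falling in $\mathcal Z$ have upper density at most $T^{-10}$.

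The theorem rests on the following deterministic statement, in which sums run over $t\in\mathcal T$.

**Proposition 4.2.** *Let $y_1,\dots,y_{2T}$ be any sequence satisfying (1). Then the following hold.*

*(i)* $-\sum_t\langle p_t,e_t\rangle\le5\kappa\sqrt T$.

*(ii) For every $c\in\mathbb R^T$,*
$$\Big\|\sum_te_t\,c^\top Z_t\Big\|_F^2\le2\kappa^2\Big(\lambda^2\|c\|^2+\sum_t\|Z_t^\top c\|^2\Big).$$

*(iii) If $\|c\|^2\le\theta$ and $\max_t\|Z_t^\top c\|^2\le h\theta$, then for every $v\in\mathbb R^N$,*
$$\Big\|\sum_t(c^\top Z_tv)\,e_t\Big\|^2\le4\sum_t(c^\top Z_tv)^2+C\kappa^3\theta\,\Theta\|v\|^2 .$$

Part (iii) explains the exponent. An oracle filter has $\theta\approx G/T$. If factor $r$ were left in the residuals, the left side would be of order $(T/R)^2$. For $h\approx1$, the right side is of order $T/R+GT/R^2+G\sqrt T/R$. This is smaller precisely when $T\gg R+G+(RG)^{2/3}$.

### 4.2. Statistical and Computational Limits

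**Theorem 4.3 (Unlimited computation).** *There is a forecaster with $\mathsf{Err}\lesssim\sqrt{(R+G)/T}$ for every panel satisfying Properties 1–3.*

**A random panel.** The lower bounds use independent factors
$$W_r(t)=g^{-1/2}\sum_{i=1}^{n_r}\big(\alpha_{ri}\cos\omega_{ri}t+\beta_{ri}\sin\omega_{ri}t\big),\qquad g=G/2 .$$
Here $n_r\sim\mathrm{Poisson}(g)$, the frequencies are uniform on $[0,2\pi)$, and the amplitudes are standard Gaussian, all independently. The loadings are $U=\sqrt{N/R}\,VO$. The matrix $O$ is Haar orthogonal of size $R$. The matrix $V\in\mathbb R^{N\times R}$ is fixed, with orthonormal columns and squared row norms at most $2R/N$.

If $G\ge C\log(NT)$, this panel satisfies Properties 1 and 2 with high probability for $\ell=C\log^2(NT)$, and its phases are uniform (Appendix E). The zero forecast has error $1$.

**Theorem 4.4 (Low-degree lower bound).** *Consider the random panel, with noise and missingness independent of $f$ and possibly absent. Let $t\le2T$. Suppose each coordinate of $\hat f(t)$ is a polynomial of degree at most $D\ge1$ in the values observed before $t$, with coefficients that may depend on the missingness pattern. Then*
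$$\frac1N\,\mathbb E\|\hat f(t)-f(t)\|^2\ge1-(2D)^C\,\frac{T^3}{R^2G^2}.$$

Thus, when $T\le(RG)^{2/3-\varepsilon}$, polynomials of degree $T^{c\varepsilon}$ are asymptotically useless, for an absolute $c>0$ and however large $N$ is. The statement about polynomials is unconditional. For general polynomial-time algorithms it is the customary evidence of hardness, and not a proof.

In the next two results, $N=R$, $\rho=1$, and the noise is standard Gaussian.

**Proposition 4.5 (Statistical lower bound).** *On the random panel, every forecaster has $\mathsf{Err}\ge G/(3T)$. If instead $U=I+\Xi/(10\sqrt R)$, where $\Xi$ has independent standard Gaussian entries, every forecaster has $\mathsf{Err}\ge R/(CT)$.*

**Proposition 4.6 (A shared filter needs the full rank).** *On the random panel, let $\beta\in\mathbb R^T$ be any function of $f$ and $X(1),\dots,X(T)$. Over the times $2T<t\le3T$, the forecasts $\sum_\tau\beta_\tau X(t-\tau)$ have mean squared error per entry at least $1-1/R-CT/(RG)$.*

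Both forecasters of [1], mSSA and tSSA, use a shared filter of this kind, whatever window and rank are chosen.

## 5. Conclusion

For balanced sinusoidal factors, the Hankel rank $RG$ overstates the history needed to forecast. The statistical threshold is $R+G$. Tensor filtering reaches $R+G+(RG)^{2/3}$ in polynomial time, matching the low-degree lower bound.

Several limitations remain.

- Our bounds identify the threshold in $R$ and $G$, but they are not sharp in the accuracy. For fixed $R$ and $G$, the rate in [1] is faster when $N$ is large.
- We do not cover trends or transients.
- We do not know whether the exceptional phases in Theorem 4.1(a) can be removed.
- TF works with large matrices, and we have not evaluated it empirically.

## Appendix A. Helper Lemmas

We use the following known results.

**(H1) Golden–Thompson.** For symmetric $A$ and $B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$. Also, $A\mapsto\operatorname{tr}e^A$ is convex with gradient $e^A$.

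**(H2) Frank–Wolfe [15].** Let $\phi$ be convex on the unit ball, with Hessian at most $LI$. Then $O(L/\varepsilon)$ gradient evaluations find $p$ in the ball with $\max_{\|y\|\le1}\langle\nabla\phi(p),p-y\rangle\le\varepsilon$.

**(H3) Vector Hoeffding [20].** Independent centered vectors with $\|\xi_i\|\le b_i$ satisfy $\mathbb P\big(\|\sum\xi_i\|^2\ge u\sum b_i^2\big)\le2e^{-u/2}$.

**(H4) Matrix norms [25, 26].** An $m\times n$ matrix with independent centered entries of $\psi_2$-norm at most $K$ has norm at most $CK(\sqrt m+\sqrt n+u)$ with probability at least $1-2e^{-u^2}$. Independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le b$ satisfy $\mathbb P(\|\sum Y_i\|\ge u)\le n2^{-u/b}$ for $u\ge2e\|\sum\mathbb EY_i\|$.

**(H5) Information projection [11].** Let $\mathcal K$ be a convex set of probability measures, closed in total variation, on which $\mathrm{KL}(\cdot\|\tilde\pi)$ is somewhere finite. Then $\mathrm{KL}(\cdot\|\tilde\pi)$ has a minimizer $\pi\in\mathcal K$, and $\mathrm{KL}(\pi^\star\|\pi)\le\mathrm{KL}(\pi^\star\|\tilde\pi)$ for all $\pi^\star\in\mathcal K$.

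**(H6) Poisson isometry [16].** Let $q$ be a square-integrable function of a Poisson process with intensity $\nu$. Let $\partial_\xi q$ be the change in $q$ when the point $\xi$ is added. Then
$$\mathbb Eq^2=\sum_{k\ge0}\frac1{k!}\int(\mathbb E\,\partial_{\xi_1}\cdots\partial_{\xi_k}q)^2\,d\nu^k .$$

**(H7) Total cumulance [7].** For any conditioning variable $O$,
$$\operatorname{cum}(Y_1,\dots,Y_m)=\sum_\pi\operatorname{cum}\big(\operatorname{cum}(Y_B\mid O):B\in\pi\big),$$
where $\pi$ runs over the partitions of $[m]$.

**(H8) Weingarten formula [10].** For a pairing $\sigma$ of $[m]$, let $\Delta_\sigma(i)$ indicate that the multi-index $i$ is constant on each pair. Write $\vee$ for the join of partitions and $|\cdot|$ for the number of blocks. If the matrix $(R^{|\sigma\vee\tau|})_{\sigma,\tau}$ has an inverse $\mathrm{Wg}$, then a Haar orthogonal $O$ of size $R$ satisfies
$$\mathbb E\prod_{l=1}^mO_{i_lr_l}=\sum_{\sigma,\tau}\Delta_\sigma(i)\Delta_\tau(r)\,\mathrm{Wg}(\sigma,\tau).$$

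## Appendix B. Proof of Proposition 4.2

Note that $4\le\lambda\le4T$ and $J+1\le C\kappa$. Condition (1) gives $\|H_t\|^2\le\lambda$.

**Step 1. The potential stays bounded.** Suppose that $M=\mathcal M_t(y_t)$ has norm at most $1/2$, so that $e^{M-M^2}\preceq I+M$. Let $E=\exp(A_{t-1}-\mathcal M_t(p_t))$. By (H1),
$$\operatorname{tr}e^{A_t}\le\operatorname{tr}E+\operatorname{tr}(EM),\qquad
\operatorname{tr}e^{A_{t-1}}\ge\operatorname{tr}E+\operatorname{tr}\big(E\mathcal M_t(p_t)\big).$$
Hence $\operatorname{tr}e^{A_t}+w_t$ exceeds its previous value by at most
$$\operatorname{tr}\big(E\mathcal M_t(e_t)\big)-\alpha w_{t-1}\langle p_t,e_t\rangle=\langle\nabla\phi_t(p_t),p_t-y_t\rangle\le1/T .$$
Also $w_t>0$, because $\alpha|\langle p_t,e_t\rangle|\le1/2$. So, as long as the norm condition has held,
$$\operatorname{tr}e^{A_t}+w_t\le n_0+2=e^\kappa. \tag{2}$$

In particular, $\kappa I-A_t\succeq0$. Apply Cauchy–Schwarz to the diagonal block of this matrix that belongs to a test $\mathcal F$. For all vectors $x,x'$, with sums over $T<s\le t$,
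$$\Big(\sum_s x^\top\mathcal F_s(e_s)x'\Big)^2\le
\Big(\kappa\|x\|^2+\sum_s\|\mathcal F_s(y_s)^\top x\|^2\Big)
\Big(\kappa\|x'\|^2+\sum_s\|\mathcal F_s(y_s)x'\|^2\Big). \tag{3}$$

**Step 2. The block tests.** For $a\in\mathbb R^{T+N}$ and $I\subseteq\mathcal T$, define
$$S_I(a)=\sum_{s\in I}H_sa\,e_s^\top,\qquad \mathcal E(a)=\lambda^2\|a\|^2+\sum_{s\in\mathcal T}\|H_sa\|^2 .$$
By (1),
$$\sum_s\mathcal F^j_s(y_s)^\top\mathcal F^j_s(y_s)\preceq\lambda^{-1}I\otimes\Big(\sum_sy_sy_s^\top\Big)\otimes I\preceq I .$$
Apply (3) to $\mathcal F^j$ with $x=a$, and take the supremum over unit vectors $x'$. This gives
$$\sum_{I\in\mathcal I_j}\|S_{I\cap(T,t]}(a)\|_F^2\le2\kappa^2\mathcal E(a). \tag{4}$$

**Step 3. The norm condition persists.** We show by induction on $t$ that $\|\mathcal M_t(x)\|\le1/2$ for all $\|x\|\le1$. For the block tests, $\|\mathcal F_t^j(x)\|\le\lambda^{-1/2}\le1/2$.

For the remaining test, $B_t(x)a=S_{(T,t-1]}(a)\,x$. Inequality (4) at time $t-1$ and level $J$ gives $\|B_t(x)\|^2\le2\kappa^2\lambda(\lambda+T)$. Therefore
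$$\|\mathcal F^*_t(x)\|^2\le\frac{2\lambda^2(\lambda+T)}{9\Theta^2}<\frac14 .$$
So (2)–(4) hold at all times. The Hessian of $\phi_t$ on the unit ball is then at most $Cn_0I$. By (H2), each forecast takes $O(n_0T)$ gradient evaluations.

**Step 4. Parts (i) and (ii).** Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, inequality (2) gives
$$-\alpha\sum_t\langle p_t,e_t\rangle\le\kappa+4\alpha^2T .$$
This is (i). Part (ii) is (4) with $j=J$ and $a=(c,0)$.

**Step 5. Part (iii).** Each interval $(T,t-1]$ is a disjoint union of at most $J+1$ blocks from $\bigcup_j\mathcal I_j$. By Cauchy–Schwarz, then (1), then (4),
$$\sum_t\|B_t(y_t)a\|^2\le(J+1)\sum_j\sum_{I\in\mathcal I_j}\sum_t\|S_I(a)y_t\|^2\le C\kappa^4\lambda\,\mathcal E(a). \tag{5}$$

By scaling, assume $\theta=\|v\|=1$. Let $a=(c,0)$, $b=(0,v)$, and $\xi_t=a^\top H_tb=c^\top Z_tv$. Then
$$\|H_ta\|^2\le h,\qquad\|H_tb\|^2\le\lambda,\qquad\mathcal E(a)\le\lambda^2+hT,\qquad\mathcal E(b)\le5\lambda T .$$
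Apply (3) to $\mathcal F^*$ with $x=a\otimes b$ and $x'=b\otimes a$. The sum on its left side equals
$$\frac1{3\kappa\Theta}\sum_{s<t}\xi_s\xi_t\langle e_s,e_t\rangle .$$
By (5), the two sums on its right side are $(3\kappa\Theta)^{-2}$ times
$$\sum_t\|H_ta\|^2\|B_t(y_t)b\|^2\le C\kappa^4\lambda^2hT\le C\kappa^4\Theta^2$$
and
$$\sum_t\|H_tb\|^2\|B_t(y_t)a\|^2\le C\kappa^4\lambda^2(\lambda^2+hT)=C\kappa^4\Theta^2 .$$
Hence $\big|\sum_{s<t}\xi_s\xi_t\langle e_s,e_t\rangle\big|\le C\kappa^3\Theta$. Expanding $\|\sum_t\xi_te_t\|^2$ and using $\|e_t\|\le2$ proves (iii). ∎

## Appendix C. Proof of Theorem 4.1

The running time was established in Step 3 of Appendix B. Forecasts are bounded, so $\mathsf{Err}\lesssim1$ always. We may therefore assume that $T$ is large.

For $c\in\mathbb R^T$, write $(c*x)(t)=\sum_{\tau=1}^Tc_\tau x(t-\tau)$ and $\hat c(\omega)=\sum_\tau c_\tau e^{-i\omega\tau}$.

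### C.1. Causal filters

**Lemma C.1.** *To each symmetric multiset $S$ of frequencies with $|S|\le T/(C\log^2T)$ one can assign $c^S\in\mathbb R^T$, with $c^\emptyset=0$, such that:*

1. *$|\hat c^S|\le4$ everywhere;*
2. *$|1-\hat c^S|\le3T^{-10}$ within distance $\pi/T$ of $S$;*
3. *$\|c^{S+S'}-c^S\|^2\le C|S'|\log^2T/T$ whenever the multiset union $S+S'$ obeys the size bound.*

*Proof.* Let $\varepsilon=40\log T/T$, $\varrho=1-\varepsilon$, and $k=\lceil10\log_2T\rceil$. The size bound ensures $\varepsilon k|S|\le1/2$. Define
$$\Psi_S(z)=\prod_{\omega\in S}\Big(\frac{1-ze^{i\omega}}{1-\varrho ze^{i\omega}}\Big)^k=1-\sum_{\tau\ge1}\psi_\tau z^\tau,\qquad c^S=(\psi_1,\dots,\psi_T).$$
The coefficients are real by symmetry.

On the circle $|z|=\varrho^{-1/2}$, each ratio has modulus exactly $\varrho^{-1/2}$. By the maximum principle, $|\Psi_S|\le e^{\varepsilon k|S|}<2$ on the enclosed disc, and the same bound holds for any subproduct. Cauchy's estimate gives $|\psi_\tau|\le2\varrho^{\tau/2}$, so $\sum_{\tau>T}|\psi_\tau|\le T^{-19}$. This proves 1.

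If $\omega'$ is within $\pi/T$ of $S$, one ratio has modulus at most $\pi/(T\varepsilon)\le1/2$ at $z=e^{-i\omega'}$. This proves 2.

Finally, norms in $L^2$ of the unit circle satisfy $\|\Psi_S-\Psi_S\Psi_{S'}\|^2\le4\|1-\Psi_{S'}\|^2$. By Parseval,
$$\|1-\Psi_{S'}\|^2=\|\Psi_{S'}\|^2-1\le e^{2\varepsilon k|S'|}-1\le4\varepsilon k|S'| .$$
This proves 3. ∎

### C.2. Completing the proof

**Step 1. Choosing the oracle filters.** Crowded frequency bands will be handled by one shared filter. Let $S_r$ consist of the frequencies of $W_r$ and their negatives.

For part (a), consider the measure on $\Omega$ that gives $\omega$ the mass $\mu(\omega)=\|x_\omega\|^2/(R\ell)$. Its total mass is at most $1$. Split the circle into $T$ equal arcs, and call an arc *heavy* if its mass exceeds $h/T$. Let $S_0$ consist of the centers of the heavy arcs and their negatives. Then $|S_0|\le2\min(T/h,RG)$. For part (b), let $S_0=\emptyset$.

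If some $S_0+S_r$ violates the size bound of Lemma C.1, the claimed error bound is trivial. Otherwise put
$$c_0=c^{S_0},\qquad c_r=c^{S_0+S_r}-c^{S_0}.$$
Then $\|c_r\|^2\lesssim G/T$ and $|\hat c_r|\le8$ for $r\ge1$. Also $\|c_0\|^2\lesssim\min(1/h,RG/T)$, and $c_0=0$ in part (b).

**Step 2. The exceptional phases in part (a).** Fix $r\ge1$. On heavy arcs, $|\hat c_r|\le6T^{-10}$. On any arc $Q$,
$$\sup_Q|\hat c_r|^2\le\frac1{|Q|}\int_Q|\hat c_r|^2+2\int_Q|\hat c_r||\hat c_r'| .$$
Since $\hat c_r$ has degree at most $T$, summing gives $\sum_Q\sup_Q|\hat c_r|^2\le CT\|c_r\|^2$. The other arcs have mass at most $h/T$ each, so
$$\sum_\omega|\hat c_r(\omega)|^2\|x_\omega\|^2\le R\ell\big(36T^{-20}+Ch\|c_r\|^2\big)=:b_r,\qquad b_r\lesssim \frac{RhG}T .$$
We have $(c_r*W)(t)=\sum_\omega\operatorname{Re}\big(\zeta_\omega\hat c_r(\omega)x_\omega e^{i\omega t}\big)$. Let $\mathcal Z$ be the set of $\zeta$ for which $\|(c_r*W)(t)\|^2\ge26\,b_r\log T$ for some $1\le r\le R$ and $t\in\mathcal T$. This set is closed. By (H3) and a union bound, its measure is at most $T^{-10}$.

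**Step 3. A high-probability event.** The entries of $z(t)=\tilde X(t)-f(t)$ are independent and centered, with $\psi_2$-norm $\lesssim1$. By sub-Gaussian tail bounds and (H4), the following hold with probability at least $1-(NT)^{-2}$:

- $|z_n(t)|\lesssim1$ for all $n$ and $t\le2T$;
- $\|[z(1),\dots,z(2T)]\|^2\lesssim N+T$;
- $|(c_r*z_n)(t)|\lesssim\|c_r\|$ for all $r$, $n$, and $t\in\mathcal T$.

Work on this event. Property 2 and $R\le\min(N,T)$ give $\|\tilde X(t)\|^2\lesssim N$ and $\|\sum_t\tilde X(t)\tilde X(t)^\top\|\lesssim NT/R$. So (1) holds if $C_0$ is large enough.

In part (a), for $r\ge1$,
$$\|Z_t^\top c_r\|^2\lesssim R^{-1}\|(c_r*W)(t)\|^2+\|c_r\|^2\lesssim hG/T .$$
In part (b), the same bound follows from $\|Z_t\|^2\le\lambda=h$. In both cases, Proposition 4.2(iii) applies to each $c_r$ with some $\theta\lesssim G/T$.

**Step 4. Regret.** Let $\bar U=\sqrt{R/N}\,U$. Denote its columns by $u_r$, and the rows of its pseudoinverse by $v_r^\top$. All these vectors have norm at most $\ell$. Define the oracle forecast
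$$p_t^\star=\sum_ru_r\,(c_0+c_r)^\top Z_tv_r=\bar U\bar U^+Z_t^\top c_0+\sum_ru_r\,c_r^\top Z_tv_r .$$
The regret satisfies
$$\mathrm{Reg}:=\sum_t\big(\|y_t-p_t\|^2-\|y_t-p_t^\star\|^2\big)\le2\sum_t\langle e_t,p_t^\star-p_t\rangle .$$

The filters have bounded frequency response. So Parseval and (1) give $\sum_t\|Z_t^\top c_0\|^2\le CT$ and $\sum_t(c_r^\top Z_tv_r)^2\lesssim\lambda$. Also $\|\bar U\bar U^+\|_F=\sqrt R$. The three parts of Proposition 4.2 now yield
$$\mathrm{Reg}\lesssim\sqrt T+\sqrt R\,\sqrt{T+\lambda^2RG/T}+R\sqrt{\lambda+\Theta G/T}.$$
Substituting $\lambda=4T/R$ and $\Theta\le\lambda^2+\lambda\sqrt{hT}$, we obtain
$$\frac{\mathrm{Reg}}T\lesssim\sqrt{\frac{R+G}T}+(h\delta)^{1/4}. \tag{6}$$

Off the event of Step 3, $\mathrm{Reg}\le\sum_t\|e_t\|^2$, and this sum has second moment $\lesssim T^2$. By Cauchy–Schwarz, (6) also holds in expectation.

**Step 5. From regret to forecasting error.** Let $f^\star(t)=\ell^{C_0}\sqrt N\,p_t^\star$. Both $\hat f(t)$ and $f^\star(t)$ are independent of the centered vector $z(t)$. Hence
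$$\mathsf{Err}=\frac1{NT}\sum_t\mathbb E\|f(t)-f^\star(t)\|^2+\ell^{2C_0}\,\frac{\mathbb E\,\mathrm{Reg}}T .$$
Since $\langle v_r,f\rangle=\sqrt{N/R}\,W_r$,
$$f-f^\star=\sum_ru_r\Big[\sqrt{N/R}\,\big(W_r-(c_0+c_r)*W_r\big)-(c_0+c_r)*\langle v_r,z\rangle\Big].$$
By Lemma C.1, $|W_r-(c_0+c_r)*W_r|\le3T^{-10}\sqrt{G\ell}$. The noise term has variance $\lesssim\|c_0+c_r\|^2$. Using $\|\bar U\|\le\ell$ and $R\le N$, the oracle's error is $\lesssim\|c_0\|^2+G/T$. Therefore
$$\mathsf{Err}\lesssim\|c_0\|^2+\sqrt{\frac{R+G}T}+(h\delta)^{1/4}.$$

In part (a) we may assume $\delta\le1$. Then the first and last terms are both $\lesssim\delta^{1/5}$. In part (b), $c_0=0$ and $(\lambda\delta)^{1/4}=(2G\sqrt R/T)^{1/2}$. ∎

## Appendix D. Proof of Theorem 4.3

In this appendix, $y_t=\tilde X(t)/\sqrt N$ and $\hat f(t)=\sqrt N\,p_t$. We keep $e_t=y_t-p_t$ and the vectors $u_r$ of Appendix C.

Round frequencies and amplitudes to a polynomially fine grid, and clip the resulting sequences to $[-\ell,\ell]$. This gives a set $\mathcal N$ with $\log|\mathcal N|\lesssim G$ such that each $W_r$ is within $1/T$ on $\mathcal T$ of some $w_r\in\mathcal N$.

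Let $\mathcal K$ be the set of laws of $(u,w)\in\mathbb R^N\times\mathcal N$ with $\mathbb E\,uu^\top\preceq2\ell^2I/R$. It is convex, and it is closed in total variation by lower semicontinuity. It contains
$$\pi_T=\mathsf N(0,I/R)\otimes\mathrm{Unif}(\mathcal N)\qquad\text{and}\qquad
\pi^\star=\frac1R\sum_r\mathsf N(u_r,I/R)\otimes\mathrm{Dirac}(w_r).$$
By convexity of relative entropy, $\mathrm{KL}(\pi^\star\|\pi_T)\le R\ell^2/2+\log|\mathcal N|\lesssim R+G$.

Forecast $p_t=\sqrt R\,\mathbb E_{\pi_{t-1}}[u\,w(t)]$. Membership in $\mathcal K$ gives $\|p_t\|\lesssim1$. The same formula with $\pi^\star$ gives a vector $p_t^\star$ within $\ell/T$ of $f(t)/\sqrt N$.

To update, let $a=\varepsilon\langle e_t,u\rangle w(t)$, and take $\tilde\pi\propto(1+a+a^2)\,\pi_{t-1}$. Let $\pi_t$ be the information projection of $\tilde\pi$ onto $\mathcal K$.

We have $\log(1+a+a^2)\ge a-a^2$ for every real $a$. We also have $\mathbb E_\pi a^2\le2\varepsilon^2\ell^4\|e_t\|^2/R$ for every $\pi\in\mathcal K$. So (H5) gives
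$$\mathrm{KL}(\pi^\star\|\pi_t)\le\mathrm{KL}(\pi^\star\|\pi_{t-1})-\frac\varepsilon{\sqrt R}\langle e_t,p_t^\star-p_t\rangle+\frac{4\varepsilon^2\ell^4}R\|e_t\|^2 .$$
Sum over $t$, use $\mathbb E\|e_t\|^2\lesssim1$, and choose $\varepsilon^2=R(R+G)/T$. Then
$$\mathbb E\sum_t\langle e_t,p_t^\star-p_t\rangle\lesssim\sqrt{T(R+G)} .$$
The passage from regret to error in Steps 4 and 5 of Appendix C completes the proof. ∎

## Appendix E. The Random Panel and Proofs of Propositions 4.5 and 4.6

**Cumulants.** Each sinusoid can be written as $a\cos(\omega t+\varphi)$, where $\varphi$ is uniform and $a$ independently has density $|a|e^{-a^2/2}/2$. In particular, the phases are uniform. A factor is a compound Poisson sum, so its joint cumulants are
$$\chi_j(t_1,\dots,t_j)=g^{1-j/2}\,\mathbb Ea^j\;\mathbb E\prod_{l=1}^j\cos(\omega t_l+\varphi). \tag{7}$$
They vanish unless $j$ is even and $\sum_l\pm t_l=0$ for some choice of signs. Moreover, $\chi_2(s,t)=\mathbf 1\{s=t\}$ and $|\chi_j|\le j^{Cj}G^{1-j/2}$.

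**Properties 1 and 2.** Let $G\ge C\log(NT)$. The following statements hold together with probability at least $1-(NT)^{-10}$.

Poisson and Gaussian tail bounds give $n_r\le G$, $\sum_\omega|x_{\omega r}|^2\le C$, and $|W_r(t)|^2\le C\log(NT)$ for all $r$ and $t\le2T$. Conditioning on $W$ and using concentration on the sphere gives $|f_n(t)|\le C\log(NT)$.

The vectors $(W_r(t))_{t\le2T}$ are independent and isotropic. Truncate them at squared norm $CT\log(NT)$ and apply (H4). This gives $\|\sum_tW(t)W(t)^\top\|\le CT\log^2(NT)$.

If also $R\ge C\log(NT)$, Gaussian tail and norm bounds give Property 2 for the alternative loadings of Proposition 4.5.

**Proof of Proposition 4.5.** Consider a Gaussian linear model with parameter $\vartheta\sim\mathsf N(0,I)$, an independent and known random design $(\psi_s)$, and observations $\langle\psi_s,\vartheta\rangle+\mathsf N(0,1)$ for $s<t$. By Cauchy–Schwarz, the Bayes risk for $\langle\psi_t,\vartheta\rangle$ is
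$$\mathbb E\,\psi_t^\top\Big(I+\sum_{s<t}\psi_s\psi_s^\top\Big)^{-1}\psi_t\ \ge\ \frac{(\mathbb E\|\psi_t\|^2)^2}{\mathbb E\|\psi_t\|^2+\sum_{s<t}\mathbb E\langle\psi_t,\psi_s\rangle^2}.$$

For the first claim, reveal $U$ and all frequencies. Each factor is then such a model, with its amplitudes as parameter. Here $\mathbb E\|\psi_t\|^2=1$ and $\mathbb E\langle\psi_t,\psi_s\rangle^2=1/G$. The risk is at least $1/(1+2T/G)\ge G/(3T)$.

For the second claim, reveal $W$. Each row of $\Xi$ is then the parameter of such a model, with $\psi_s=W(s)/(10\sqrt R)$. By (7), $\mathbb E\|\psi_t\|^2=1/100$ and $\mathbb E\langle\psi_t,\psi_s\rangle^2\le C/R$. The risk is at least $R/(CT)$. ∎

**Proof of Proposition 4.6.** Let
$$\gamma_\tau=\frac1{RT}\sum_{2T<t\le3T}\langle W(t),W(t-\tau)\rangle .$$
The noise entering these forecasts is independent of $(f,\beta)$, so it contributes $\mathbb E\|\beta\|^2$ to the error. Dropping a nonnegative term, the error is at least
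$$1+\mathbb E\big(\|\beta\|^2-2\langle\beta,\gamma\rangle\big)\ge1-\mathbb E\|\gamma\|^2 .$$
Each $\gamma_\tau$ is an average of $R$ independent centered terms. By (7), each term has variance at most $1/T+C/G$. Summing over $\tau\le T$ gives $\mathbb E\|\gamma\|^2\le1/R+CT/(RG)$. ∎

## Appendix F. Proof of Theorem 4.4

We may assume $\delta\ge(2D)^C$, since otherwise there is nothing to prove. As $G,R\le T$, we then have $R\ge\delta\ge4(D+1)^2$. In this appendix, $\|\cdot\|$ is the Frobenius norm of a tensor.

**Step 1. Reduction to noiseless data.** Average the forecast over the noise and the missingness pattern, and project it onto the range of $V$. Neither operation increases the error or the degree. Let
$$F=O\,[W(1),\dots,W(t-1)],\qquad Y=(OW(t))_1 .$$
We have $\mathbb EY^2=1$. By symmetry among coordinates, it suffices to show that every polynomial $P$ of degree at most $D$ satisfies
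$$\big(\mathbb E[Y P(F)]\big)^2\le\frac{(2D)^C}\delta\,\mathbb EP(F)^2. \tag{8}$$

**Step 2. A lower bound on $\mathbb EP(F)^2$.** Let $a$ be the amplitude in (7), so that $\mathbb Ea^2=2$. We claim that every univariate polynomial $Q$ of degree at most $D$ satisfies
$$2Q'(0)^2\le D^2\,\mathbb EQ(a)^2. \tag{9}$$
Write the odd part of $Q$ as $a\tilde Q(a^2/2)$. Then $Q'(0)=\tilde Q(0)$ and $\mathbb EQ(a)^2\ge2\int_0^\infty\tilde Q(u)^2ue^{-u}du$. The Laguerre polynomial $L_j^{(1)}$ has squared norm $j+1$ for this weight, and its value at zero is $j+1$. Expanding $\tilde Q$ in this basis and using $\sum_{j<D}(j+1)\le D^2$ proves (9).

Now fix $O$ and let $q(W)=P(OW)$. The matrix $W$ is a sum of Poisson points $\xi=a\,\epsilon$, where $\epsilon$ has a single nonzero row, equal to $(g^{-1/2}\cos(\omega s+\varphi))_{s<t}$. The intensity satisfies $\int\xi\otimes\xi\,d\nu=I$.

For fixed $\epsilon_1,\dots,\epsilon_k$, the function $\mathbb E\,\partial_{\xi_1}\cdots\partial_{\xi_k}q$ is a polynomial of degree at most $D$ in $a_1,\dots,a_k$. Its coefficient of $a_1\cdots a_k$ is $\langle\mathbb E\nabla^kq,\epsilon_1\otimes\cdots\otimes\epsilon_k\rangle$. Applying (9) in each variable and integrating gives
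$$\int(\mathbb E\,\partial_{\xi_1}\cdots\partial_{\xi_k}q)^2\,d\nu^k\ge D^{-2k}\|\mathbb E\nabla^kq\|^2 .$$
By (H6), rotation invariance of the norm, and Jensen's inequality in $O$,
$$\mathbb EP(F)^2\ge\sum_{k\le D}\frac{D^{-2k}}{k!}\|\mathbb E\nabla^kP(F)\|^2 .$$

Let $K_k$ be the tensor of joint cumulants of $Y$ with $k$ entries of $F$. The moment–cumulant formula gives
$$\mathbb E[YP(F)]=\sum_{k\le D}\frac1{k!}\langle K_k,\mathbb E\nabla^kP(F)\rangle .$$
By Cauchy–Schwarz,
$$\big(\mathbb E[YP(F)]\big)^2\le\mathbb EP(F)^2\,\sum_{k\le D}D^{2k}\|K_k\|^2. \tag{10}$$

**Step 3. Cumulants of a random basis.** Let $o_1,\dots,o_R$ be the columns of $O$, and let $\mathcal O_j=\sum_ro_r^{\otimes j}$. For a partition $\pi$ of $[m]$ into blocks of even size, let $\mathcal C_\pi\in(\mathbb R^R)^{\otimes m}$ be the joint cumulant of the tensors $\mathcal O_{|B|}$, $B\in\pi$. We claim that, for $R\ge4m^2$,
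$$\|\mathcal C_\pi\|^2\le m^{Cm}R^{2-m/2}. \tag{11}$$

For pairings of $[m]$, put $d(\sigma,\tau)=m/2-|\sigma\vee\tau|$. One can pass from $\sigma$ to $\tau$ by $d(\sigma,\tau)$ re-pairings of two pairs. Hence at most $m^{2d}$ pairings lie at distance $d$ from $\sigma$.

A *path* is a sequence $\sigma_0,\dots,\sigma_n$ of pairings with consecutive terms distinct. Its length is $L=\sum_id(\sigma_{i-1},\sigma_i)$. At most $(2m^2)^L$ paths of length $L$ start at a given $\sigma_0$. So the Neumann series for $\mathrm{Wg}$ converges absolutely, and (H8) gives
$$\mathbb E\bigotimes_{B\in\pi}\mathcal O_{|B|}=R^{-m/2}\sum_{\text{paths}}(-1)^n\,R^{|\sigma_n\vee\pi|-L}\,\Delta_{\sigma_0}. \tag{12}$$

Let $\Pi$ be a partition coarser than $\pi$. On the pairings that refine $\Pi$, the matrix $(R^{|\sigma\vee\tau|})$ is the tensor product of the corresponding matrices for the blocks of $\Pi$. Thus the product of the moments over the blocks of $\Pi$ equals (12) restricted to paths that refine $\Pi$ throughout. By Möbius inversion, $\mathcal C_\pi$ equals (12) restricted to paths for which $\pi\vee\sigma_0\vee\dots\vee\sigma_n$ has one block.

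Joining $\sigma_{i-1}$ to a partition coarser than $\sigma_i$ lowers the number of blocks by at most $d(\sigma_{i-1},\sigma_i)$. The remaining paths therefore satisfy $|\sigma_n\vee\pi|\le\min(L+1,m)$. So each $\Delta_{\sigma_0}$ has a coefficient of modulus at most
$$R^{-m/2}\sum_{L\ge0}(2m^2)^LR^{\min(1,\,m-L)}\le m^{Cm}R^{1-m/2}.$$
There are at most $m^m$ pairings, and $\|\Delta_\sigma\|=R^{m/4}$. This proves (11).

**Step 4. Putting everything together.** Given $O$, the order-$j$ cumulant tensor of $OW$ is $\mathcal O_j\otimes\chi_j$. Let $m=k+1$. By (H7),
$$K_k=\sum_\pi\mathcal C_\pi\otimes\bigotimes_{B\in\pi}\chi_{|B|},$$
where the first spatial index is fixed at $1$ and the first time is fixed at $t$.

Blocks of odd size contribute zero by (7). Since $\mathcal O_2=I$ is deterministic, a block of size two can contribute only if it is the sole block. In that case $\chi_2(t,s)=0$ for $s<t$. So every contributing block has size at least four.

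By permutation invariance, fixing one spatial index divides the squared norm in (11) by $R$. By (7), $\|\chi_j\|^2\le j^{Cj}G^{2-j}T^{j-1}$ on times up to $2T$. With one time fixed, the same count gives $T^{j-2}$ in place of $T^{j-1}$. Hence
$$\|K_k\|^2\le m^{Cm}\,\frac RT\,\max_\pi\prod_{B\in\pi}\frac{T^{|B|-1}}{G^{|B|-2}R^{|B|/2}} .$$
For $j\ge4$,
$$\frac{T^{j-1}}{G^{j-2}R^{j/2}}=\frac1\delta\Big(\frac R{T\delta}\Big)^{(j-4)/2}\le\delta^{-j/4}.$$
The sum in (10) is therefore at most
$$\sum_{m=4}^{D+1}\big((2D)^{C'}\delta^{-1/4}\big)^m$$
for an absolute constant $C'$. If the constant $C$ in the theorem is large enough, this is at most $(2D)^C/\delta$. This proves (8). ∎

## References

[1] A. Agarwal, A. Alomar and D. Shah. On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.

[2] A. Alomar, M. Dahleh, S. Mann and D. Shah. SAMoSSA: multivariate singular spectrum analysis with stochastic autoregressive noise. arXiv:2305.16491.

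[3] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[4] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[5] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso and E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.* 45, 1997.

[6] A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. *COLT*, 2019.

[7] D. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21, 1969.

[8] D. Cai, X. Chen, X. Shao and Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

[9] A. Coja-Oghlan, A. Goerdt and A. Lanka. Strong refutation heuristics for random $k$-SAT. *Combin. Probab. Comput.* 16, 2007.

[10] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.

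[11] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[12] L. De Lathauwer. Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[13] I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications. *STOC*, 2025.

[14] E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. *NeurIPS*, 2016.

[15] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[16] G. Last and M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150, 2011.

[17] C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

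[18] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[19] D. Ostrovsky, Z. Harchaoui, A. Juditsky and A. Nemirovski. Structure-blind signal recovery. arXiv:1607.05712.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[21] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

[22] D. Shen. From control to treatment: causal forecasting beyond the observed panel. arXiv:2606.18512.

[23] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[24] J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[26] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

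[27] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[28] D. Wang, Y. Zheng, H. Lian and G. Li. High-dimensional vector autoregressive time series modeling via tensor decomposition. *J. Amer. Statist. Assoc.* 117, 2022.
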